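# Incremental covering of light-tailed data streams: exact size and crystallization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Incremental Covering Algorithm of Li and Martínez compresses a data stream for distributionally robust optimization by opening a ball at each sample that is not yet covered. We ask how many balls it opens when the samples are iid and light tailed. For uniform samples the answer is a jamming constant of random sequential adsorption, whose exact value is known only on the line. We show that light tails can make the centers arrange themselves into a lattice. A random stream is then asymptotically as costly as the worst ordering of the same data. On the line this happens for every tail exponent $a>1$, and we find the number of balls for Gaussian data up to a bounded error. In the plane, with square balls and radial tails, it happens almost surely for every $a>2$. In every dimension, with cubic balls and $1$-norm tails of exponent $a>2$, the cover is a lattice without defects with positive probability.

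## I. Introduction

A data-driven distributionally robust optimization (DRO) problem has one block of variables per sample, so it must be compressed if samples keep arriving. Li and Martínez [1] do this with their Incremental Covering Algorithm (I-Cover Algorithm). It replaces $n$ samples by $p_n$ weighted centers, enlarges the Wasserstein radius by the ball radius $\omega$, and reduces the number of variables in the certificate problem from $2mn$ to $2mp_n$. The user chooses $\omega$, but the stream determines $p_n$. The analysis in [1] gives $p_n\le n$, and the savings are assessed by simulation. This work determines $p_n$ for basic families of distributions that satisfy the light-tail assumption of [1].

*Literature Review.* Wasserstein DRO [2] has since been combined with offline clustering [3], online clustering [4] and coresets [5]. These works prescribe the number of atoms and bound the resulting error. The centers of the I-Cover Algorithm are instead those of Hartigan's leader algorithm [6], and for iid data they form a random sequential adsorption (RSA) process [7].

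For uniform samples on a long interval, Rényi [8] found the limiting packing fraction $0.7475\ldots$ In higher dimensions a law of large numbers and a central limit theorem hold [9], [10], but the constant is known only by simulation. For aligned squares it is about $0.562$ [11]. Parking with a nonuniform density on a bounded interval is studied in [12], and recent exact results concern one-dimensional geometries such as strips [13].

The limit theory in [9], [10] rests on the near independence of distant regions. A light-tailed stream builds its cover outward, layer upon layer, so early accidents can propagate indefinitely. It resembles Bennett's deterministic deposition model [14], which produces amorphous packings of spheres, and greedy lexicographic codes [15], which have algebraic structure. We know of no earlier proof of crystallization for RSA in the continuum.

*Statement of Contributions.* We consider densities proportional to $\exp(-\kappa\|\xi\|_q^a)$ and prove three results.

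1. On the line, the packing fraction tends to $1$ for $a>1$ and to an explicit smaller constant for $a=1$. For $a>3/2$ we determine $p_n$ up to a bounded error (Section IV).
2. In the plane, the packing fraction of squares tends to $1$ almost surely for $a>\max\{2,q\}$ and every $\omega$. This is our main result, and for $q=2$ it covers the $1$-norm balls of [1] (Section VI-A).
3. In every dimension, for $q=1$ and $a>2$, the centers occupy every site of a cubic lattice with positive probability. This probability tends to one as $\omega$ grows (Section VI-B).

Results 2 and 3 rest on a sliding argument, given in Section V, which shows that a new center nearly touches an older one in each coordinate direction. In the plane these contacts form paths that cannot cross. We use this to confine the influence of defects, much as noncrossing geodesics are used in planar first-passage percolation [16].

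## II. Preliminaries

We fix $q\in[1,\infty)$ and write $\|\cdot\|$ for the $q$-norm on $\mathbb R^m$. Distances between points are measured in $\|\cdot\|_\infty$, so that balls are cubes. A *$\tau$-cell* is a cube $\tau(z+[0,1)^m)$ with $z\in\mathbb Z^m$. The letters $c$ and $C$ denote positive constants that may change between lines.

The I-Cover Algorithm reads samples $\xi_1,\xi_2,\ldots$ in order. A sample is *covered* if it lies within distance $\omega$ of an existing center. Otherwise it becomes a center, and centers are never moved or removed. We let $p_n$ be the number of centers after $n$ samples. The algorithm also maintains weights, which do not affect the centers.

Distinct centers are more than $\omega$ apart, so the cubes of side $\omega$ around them are disjoint. The balls of [1] are defined by the $1$-norm. They coincide with ours for $m=1$ and are rotated squares for $m=2$.

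## III. Problem Description

**Assumption III.1 (Tail profile).** The samples are iid with law $\mathbb P$ and density $\rho(\xi)\propto\exp(-\kappa\|\xi\|^a)$, where $\kappa>0$ and $a\ge1$.

This assumption holds throughout. The law $\mathbb P$ is light tailed in the sense of [1] exactly when $a>1$. Define

$$
r_n:=\Big(\frac{\log n}{\kappa}\Big)^{1/a},\qquad V_n:=\operatorname{vol}\{\|\xi\|\le r_n\},\qquad \phi_n:=\frac{p_n\,\omega^m}{V_n}.
$$

We call $\phi_n$ the *packing fraction*. The next lemma justifies the normalization.

**Lemma III.1 (Extent of the data).** Define $s_n^\pm$ by $\kappa(s_n^\pm)^a=\log n\pm(m+2)\log\log n$, and fix $\tau>0$. Almost surely, for all large $n$, the first $n$ samples lie in $\{\|\xi\|\le s_n^+\}$ and meet every $\tau$-cell contained in $\{\|\xi\|\le s_n^-\}$.

We have $s_n^\pm\sim r_n$, and $s_n^\pm=r_n+o(1)$ if $a>1$. Hence a smallest cover of the data has $(1+o(1))V_n/(2\omega)^m$ balls, while disjointness gives $p_n\le(1+o(1))V_n/\omega^m$. Almost surely,

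$$
2^{-m}\le\liminf_n\phi_n\le\limsup_n\phi_n\le1. \tag{1}
$$

These bounds also hold if an adversary reorders the first $n$ samples. Our goal is to locate the iid order within (1).

## IV. Covering the Line

**Theorem IV.1 (Size of the cover on the line).** Let $m=1$. The following hold almost surely.

1. If $a>1$, then $\phi_n\to1$ and
$$
p_n=2\int_0^{r_n}\frac{dt}{\omega+(a\kappa t^{a-1})^{-1}}+E_n .
$$
Here $E_n=O(1)$ if $a>3/2$. Otherwise $E_n=o(r_n^\beta)$ for every $\beta>3/2-a$.

2. If $a=1$ and $\lambda:=\kappa\omega$, then
$$
\phi_n\to\frac{\lambda}{1+\lambda}\sum_{k=0}^\infty\ \prod_{j=1}^k\frac{j-1+e^{-j\lambda}}{j+1-e^{-j\lambda}}<1 .
$$

Within our family, the light-tail assumption of [1] is therefore exactly the condition for perfect packing on the line. Part 2 follows Rényi's Laplace-transform method [8].

**Remark IV.1 (Gaussian data).** For standard Gaussian samples, part 1 reads

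$$
p_n=\frac{2}{\omega}\sqrt{2\log n}-\frac{\log\log n}{\omega^2}+O(1)\qquad\text{almost surely.}
$$

## V. Local Structure of the Cover

Dividing the samples by $\omega$ replaces $(\omega,\kappa)$ by $(1,\kappa\omega^a)$. In this section and in the Appendix we take $\omega=1$. The first lemma says that nearby regions are reached in the order of their norms.

**Lemma V.1 (Order of arrival).** Let $A$ be a cube of side $\tau\le1$, and put $s:=\sup_A\|\cdot\|$. Let $A'$ be a cube of side at most $1$ with $\inf_{A'}\|\cdot\|\ge s+\tau$. The probability that $A'$ receives a sample before $A$ is at most

$$
\tau^{-m}\exp\big(-\kappa\tau(s+\tau)^{a-1}\big).
$$

Now suppose that $a>q$. Fix $0<\gamma<a-q$ and $0<\delta_0\le1$, and set

$$
\delta(\xi):=\delta_0(1+\|\xi\|)^{-\gamma}.
$$

Subscripts on a center will denote its coordinates. An *$i$-blocker* of a center $\zeta$ is an older center $b$ such that

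$$
1<\operatorname{sgn}(\zeta_i)(\zeta_i-b_i)\le1+\delta(\zeta)|\zeta_i|^{1-q},\qquad |\zeta_j-b_j|\le1\quad(j\ne i). \tag{2}
$$

We call $\zeta$ *settled* if, for every $i$, either $|\zeta_i|^q<\delta(\zeta)$ or $\zeta$ has an $i$-blocker. A settled center has almost no room to slide toward any coordinate hyperplane.

**Lemma V.2 (Centers are settled).** For $z\in\mathbb Z^m$, the probability that $z+[0,1)^m$ ever contains an unsettled center is at most

$$
C\exp\big(-c\kappa(1+\|z\|)^{a-q-\gamma}\big),
$$

where $c$ and $C$ do not depend on $z$ or $\kappa$. Conditionally on any initial segment of the stream, the same bound holds for the centers created afterward.

## VI. Crystallization of the Cover

### A. Almost Sure Crystallization in the Plane

**Theorem VI.1 (Perfect packing in the plane).** Let $m=2$ and $a>\max\{2,q\}$. For all $\kappa,\omega>0$, we have $\phi_n\to1$ almost surely.

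Thus the algorithm asymptotically uses four times as many balls as a smallest cover, the largest factor that (1) permits.

Lemma V.2 alone does not give this. Squares can touch their neighbors in both directions and still leave holes of positive density, as in a pinwheel pattern. Moreover, the first centers form an arbitrary configuration, and later centers inherit their positions modulo $\omega$. The proof shows that these inherited positions vary slowly along the axes, and that planarity carries this property to almost all of the cover.

**Remark VI.1 (The balls of [1]).** For $q=2$ the density is rotation invariant, and a $1$-norm ball of radius $\omega$ is a rotated square of half-side $\omega/\sqrt2$. Hence, for a planar density proportional to $\exp(-\kappa\|\xi\|_2^a)$ with $a>2$, the algorithm exactly as defined in [1] satisfies

$$
p_n\sim\frac{2\pi}{\omega^2}\Big(\frac{\log n}{\kappa}\Big)^{2/a}\qquad\text{almost surely.}
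$$

### B. A Lattice Without Defects in Every Dimension

**Theorem VI.2 (Exact lattice structure).** Let $m\ge1$, $q=1$, $a>2$ and $0<\eta\le1/(10m)$. Let $\mathcal E$ be the event that every center lies within $\eta\omega$ of $\omega\mathbb Z^m$, and every point of $\omega\mathbb Z^m$ eventually has exactly one center within $\eta\omega$. For all $\kappa,\omega>0$,

$$
\Pr(\mathcal E)>0\qquad\text{and}\qquad\Pr(\mathcal E)\ge1-Ce^{-c\kappa\omega^a},
$$

where $c$ and $C$ depend only on $m$, $a$ and $\eta$. Almost surely on $\mathcal E$, we have $\phi_n\to1$, that is,

$$
p_n\sim\frac{2^m}{m!\,\omega^m}\Big(\frac{\log n}{\kappa}\Big)^{m/a}.
$$

**Remark VI.2 (Role of the exponent).** A center at distance $r$ from the origin typically leaves a gap of order $r^{1-a}$ to its blocker. On the line it suffices that these gaps tend to zero, which gives the condition $a>1$. In higher dimensions our proofs keep neighboring rows aligned by summing the gaps, which requires $a>2$. We do not prove that this second condition is necessary.

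## VII. Conclusions

We have determined the size of the incremental cover for several light-tailed families. In each of them the stream can drive the centers to a densest packing, and on the line and in the plane it does so almost surely. The compressed DRO problem then has asymptotically $2^m$ times as many variables as it would with a smallest cover of the same radius. Rounding samples to the grid $2\omega\mathbb Z^m$ removes this factor and still moves each sample by at most $\omega$. These statements are asymptotic in $\log n$.

Three cases remain open: exponents $1<a\le2$ for $m\ge2$, which include the multivariate Gaussian; almost sure convergence for $m\ge3$; and balls that do not tile space.

## Appendix: Proofs

### Lemma III.1

For $s\ge1$ we have $\mathbb P(\|\xi\|>s)\le Cs^{m-1}e^{-\kappa s^a}$. Thus $\Pr(\|\xi_n\|>s_n^+)\le C/(n\log^3n)$, which is summable. Since $s_n^+$ increases to infinity, the Borel–Cantelli lemma gives the first claim.

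Each of the $O(\log^m n)$ cells in the second claim has mass at least $c(\log n)^{m+2}/n$. It is missed with probability at most $\exp(-c\log^3n)$, so the Borel–Cantelli lemma applies again. ∎

### Theorem IV.1

By symmetry it suffices to count positive centers. Let $X_1<X_2<\cdots$ be the successive positions of the rightmost center, starting with the first that exceeds $1$. Then $X_k\ge k$, and $X_{k+1}$ is the first sample larger than $X_k+1$. Write $X_{k+1}=X_k+1+G_k$ and $W(t):=\kappa t^a$. Given $X_1,\ldots,X_k$, the gap $G_k$ has density proportional to $e^{-W(X_k+1+g)}$ on $g>0$.

*Part 1.* By convexity of $W$, the gap $G_k$ is conditionally dominated by an exponential variable of rate $W'(X_k)$. Hence $\sum_k\Pr(G_k>1)<\infty$. A further center fits between $X_k$ and $X_{k+1}$ only if $G_k>1$. So all but finitely many positive centers are among the $X_k$.

For $y\ge1$ and $0\le g\le y$, we have $W(y+g)-W(y)=W'(y)g+O(y^{a-2}g^2)$. Substituting $v=W'(y)g$ at $y=X_k+1$ gives

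$$
\mathbb E[G_k\mid X_k]=\frac1{W'(X_k)}+O(X_k^{-a}),\qquad \mathbb E[G_k^2\mid X_k]=O(X_k^{2-2a}).
$$

Let $\Psi(x):=\int_0^x(1+1/W'(t))^{-1}dt$. This function is $1$-Lipschitz, and $\Psi''(x)=O(x^{-a})$ for $x\ge1$. Therefore $\Psi(X_{k+1})-\Psi(X_k)$ has conditional mean $1+O(k^{-a})$ and conditional variance $O(k^{2-2a})$. It follows that

$$
\Psi(X_k)=k+M_k+O(1)
$$

for a martingale $M_k$. If $a>3/2$, this martingale converges. Otherwise $\sum_k k^{-\beta}(M_{k+1}-M_k)$ converges for $\beta>3/2-a$, and Kronecker's lemma gives $M_k=o(k^\beta)$.

By Lemma III.1, the rightmost center at time $n$ is at $r_n+O(1)$. Its index is therefore $\Psi(r_n)$ up to the stated error. Finally, $\Psi(r)\sim r$ gives $\phi_n\to1$.

*Part 2.* Let $Z_k$ count the centers eventually created between $X_k$ and $X_{k+1}$. The exponential law restricted to an interval depends, up to translation, only on its length. Thus the pairs $(G_k,Z_k)$ are iid, and $G_k$ is exponential with rate $\lambda$. Also $Z_k<G_k$, because all spacings exceed $1$. By the strong law, the final set of centers has density

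$$
\frac{1+\mathbb EZ_1}{1+1/\lambda}<1. \tag{3}
$$

This is also the limit of $\phi_n$. Indeed, fix $\tau<1/2$. By Lemma III.1, for large $n$ a center created in $[0,s_n^--2]$ after time $n$ falls in an uncovered interval of length at most $2\tau$. The expected number of such centers per gap tends to zero with $\tau$, by dominated convergence.

Let $F(x)$ be the expected number of centers eventually placed in an uncovered interval of length $x$, with $F(x)=0$ for $x\le0$. Conditioning on the first center gives, for $x>0$,

$$
(1-e^{-\lambda x})(F(x)-1)=\int_0^x\lambda e^{-\lambda t}\big[F(t-1)+F(x-t-1)\big]dt .
$$

Put $\sigma:=e^{-\lambda}$ and $\mu_k:=\lambda\int_0^\infty e^{-k\lambda x}F(x)\,dx$. Taking Laplace transforms at $k\lambda$ yields

$$
\Big(1-\frac{\sigma^k}{k+1}\Big)\mu_k=\frac1{k(k+1)}+\Big(1+\frac{\sigma^{k+1}}k\Big)\mu_{k+1}.
$$

We iterate this relation. The remainder vanishes because $\mu_k\to0$ and the products of the coefficients stay bounded. We obtain

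$$
\mathbb EZ_1=\mathbb EF(G_1-1)=\sigma\mu_1=\sum_{k\ge1}\prod_{j=1}^k\frac{j-1+\sigma^j}{j+1-\sigma^j}.
$$

Substitution in (3) completes the proof. ∎

### Lemma V.1

The probability equals $\mathbb P(A')/\mathbb P(A\cup A')$. This is at most $\tau^{-m}\exp(-\kappa[(s+\tau)^a-s^a])$, and $(s+\tau)^a-s^a\ge\tau(s+\tau)^{a-1}$. ∎

### Lemma V.2

Let $Q:=z+[0,1)^m$, $Q^+:=z+[-1,2)^m$ and $d:=\inf_Q\delta$. Fix a coordinate $i$. We treat the set

$$
Q':=\{x\in Q: x_i\ge\delta(x)^{1/q}\};
$$

negative values of $x_i$ are symmetric.

Define $T$ on $Q'$ by replacing $x_i$ with $(x_i^q-d)^{1/q}$. This map is injective and has Jacobian at least $1$. It moves $x$ by at most $d\,x_i^{1-q}\le1$, so $TQ'\subset Q^+$. Since $\|Tx\|^q=\|x\|^q-d$ and $a>q$,

$$
\|x\|^a-\|Tx\|^a\ge d\,\|x\|^{a-q}\ge c(1+\|z\|)^{a-q-\gamma}.
$$

The last step uses $\|x\|\ge\max\{d^{1/q},\|z\|-m\}$. Hence $\rho(x)\le\theta\rho(Tx)$ on $Q'$, where $\theta:=\exp(-c\kappa(1+\|z\|)^{a-q-\gamma})$.

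Let $U_n$ be the uncovered set just before $\xi_n$ arrives, and let $B_n:=\{x\in Q'\cap U_n:Tx\in U_n\}$. A change of variables gives

$$
\mathbb P(B_n)\le\theta\,\mathbb P(TB_n)\le\theta\,\mathbb P(U_n\cap Q^+).
$$

Take expectations and sum over $n$. The sum of $\mathbb E\,\mathbb P(U_n\cap Q^+)$ is the expected number of centers in $Q^+$, which is at most $3^m$. So, except with probability $3^m\theta$, no $\xi_n$ lies in $B_n$.

In that case, for every center $\zeta\in Q'$, some older center $b$ covers $T\zeta$ but not $\zeta$. These two points differ only in coordinate $i$, and $(T\zeta)_i<\zeta_i$, so $b$ satisfies (2). A union bound over coordinates and signs proves the estimate. The argument is unchanged after conditioning on an initial segment. ∎

### Theorem VI.1

Take $\delta_0=1$ and $\max\{0,2-q\}<\gamma<a-q$. By Lemma V.2 and the Borel–Cantelli lemma, almost surely all but finitely many centers are settled. Steps 1–3 are deterministic on this event.

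Write a center as $\zeta=(x,y)$. If it is settled and $|x|^q\ge\delta(\zeta)$, choose one of its $1$-blockers and call it the *parent* of $\zeta$. Passing to the parent changes $y$ by at most $1$. It moves $x$ in the direction $-\operatorname{sgn}x$ by an amount in $(1,1+e(\zeta)]$, where

$$
e(\zeta):=\delta(\zeta)|x|^{1-q}\le\min\big\{|x|,\ \delta(\zeta)^{1/q},\ |x|^{1-q-\gamma}\big\}. \tag{4}
$$

In particular $e(\zeta)\to0$ as $\|\zeta\|\to\infty$. Parents are older, so a line of ancestors never repeats a center.

Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. A set of centers is *$\eta$-aligned* if $\langle x-x'\rangle\le\eta$ for any two of its members. Fix $0<\eta<1/4$.

**Step 1) Alignment near the axis.** *For each integer $K\ge1$, the centers in $[-K,K]\times[j-K,j+K]$ are $3\eta$-aligned for all integers $j$ outside a set of density zero.*

Call the strip $|x|\le1$ the *core*. By (4), the parent of a core center lies in the core, on the opposite side of the axis.

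Fix a large integer $M$, and let $\zeta$ be a core center with $\langle x(\zeta)\rangle\ge\eta$. If $|y(\zeta)|$ is large enough, then $\zeta$ has $2M+1$ successive ancestors, all with $\langle x-x(\zeta)\rangle\le\eta/2$. This follows by induction. Each step changes $x$ modulo $1$ by $o(1)$, and a distant center with $|x|\ge\eta/2$ has a parent.

Including $\zeta$, this line has $M+1$ members in each half of the core. Within one half their heights are pairwise more than $1$ apart, so they span an interval of length greater than $M$. Successive members in that half differ in height by at most $2$. Hence any center in that closed half, with height in the spanned interval, is within distance $1$ of a member and must equal it.

The endpoints of the two spanned intervals differ by at most $1$. Their intersection $I$ therefore has length at least $M-2$ and lies within distance $1$ of $y(\zeta)$. All core centers with height in $I$ belong to the line, so they are $\eta$-aligned.

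Call $j$ *bad* if the core centers with height in $[j-2K,j+2K]$ are not $2\eta$-aligned. One of them then has $\langle x\rangle\ge\eta$. By the preceding paragraph, every bad $j$ of large modulus lies within $4K+2$ of a run of at least $M-4K-3$ consecutive integers that are not bad. The bad integers thus have upper density $O(K/M)$. Since $M$ is arbitrary, their density is zero.

Finally, for large $|j|$, a center in $[-K,K]\times[j-K,j+K]$ reaches the core within $K$ steps. It arrives at a height in $[j-2K,j+2K]$, and its abscissa changes by at most $\eta/2$ modulo $1$. This proves the claim.

**Step 2) Lines of ancestors do not cross.** Choose an integer $R\ge2$ such that every center with $x\ge R$ is settled and

$$
\sum_{k\ge R}k^{1-q-\gamma}\le\eta .
$$

This is possible because $q+\gamma>2$. Join each center with $x\ge R$ to its parent by a segment. Each segment has width in $(1,5/4)$ and height at most $1$, so its slope is at most $1$ in modulus.

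*Two distinct segments can meet only at a common endpoint.*

Let the segments be $[u,v]$ and $[u',v']$, where $u,u'$ are the parents and $x(u)\le x(u')$. If $u'=v$, the claim is clear. If $u=u'$, an overlap would put $v$ and $v'$ within distance $1/4$, which is impossible. Now assume that the four centers are distinct.

Suppose first that $x(u')>x(u)+1$. If the segments met, then $0\le x(v)-x(u')<1/4$. The slope bound would put $u'$ and $v$ within distance $1/4$, a contradiction.

Otherwise $|y(u')-y(u)|>1$, and by symmetry we may take $y(u')>y(u)+1$. Then $y(u')>y(v)$ and $y(v')>y(u)$. There are two cases.

- If $x(v)\le x(u')+1$, separation of $u'$ and $v$ gives $y(u')>y(v)+1$. Then $y(v')>y(v)$ as well, so both ends of the second segment are higher than both ends of the first.
- If $x(v)>x(u')+1$, then $|x(u)-x(u')|$ and $|x(v)-x(v')|$ are less than $1/4$. Since $y(v')>y(u)\ge y(v)-1$, separation gives $y(v')>y(v)+1$. The second segment is then above the first at both ends of their common horizontal range.

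In neither case do the segments meet.

The ancestors of a center $\zeta$ with $x(\zeta)\ge R$ thus trace the graph of a $1$-Lipschitz function $f_\zeta$ on $[R,x(\zeta)]$. Two such graphs that meet coincide to the left of the meeting point. Let $\pi(\zeta)$ be the last center of the line with $x\ge R$. Then $f_\zeta(R)$ determines $\pi(\zeta)$. By (4) and the choice of $R$,

$$
\langle x(\zeta)-x(\pi(\zeta))\rangle\le\eta. \tag{5}
$$

**Step 3) Alignment in the bulk.** *For all but $o(r^2)$ points $z\in\mathbb Z^2\cap[-r,r]^2$, the centers in the box $z+[-4,4]^2$ are $5\eta$-aligned.*

By symmetry, and after discarding $O(r)$ points, it suffices to treat $z=(k,j)$ with $k\ge R+4$. Fix $k$. Let $H_j$ be the smallest interval containing $f_\zeta(R)$ for all centers $\zeta$ in the box. For large $r$ we have $H_j\subset[-3r,3r]$.

The graphs starting in the box cross the line $x=k-4$ within distance $12$ of height $j$. By Step 2, $H_{j'}$ lies weakly above $H_j$ whenever $j'\ge j+25$. So the intervals form $25$ families, each with disjoint interiors. Fix an integer $K$ and distinguish three cases.

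- At most $150r/K$ of the intervals are longer than $K$.
- If $H_j$ has at most one point, all centers in the box have the same image under $\pi$. They are $2\eta$-aligned by (5).
- Otherwise, let $h$ be the integer part of the lower endpoint of $H_j$. The images under $\pi$ lie in $[-K',K']\times[h-K',h+K']$, where $K':=K+R+2$. By (5), the box is $5\eta$-aligned unless $h$ is exceptional in Step 1 for $K'$.

In the third case each $h$ arises from a bounded number of indices $j$. Indeed, $[h,h+1)$ contains a bounded number of values $f_\zeta(R)$, because the corresponding centers $\pi(\zeta)$ lie in $[R,R+2]\times[h-1,h+2]$. Within one family, nondegenerate intervals have distinct lower endpoints.

Hence at most $150r/K+o(r)$ values of $j$ fail, uniformly in $k$. We sum over $k$ and then let $K\to\infty$.

**Step 4) Aligned regions have no vacancies.** Step 3 holds for every tolerance and, by symmetry, for both coordinates. Thus, for each $\eta>0$, all but $o(r^2)$ points $z\in\mathbb Z^2\cap[-r,r]^2$ have the following property. There is a translate $\Lambda_z$ of $\mathbb Z^2$ such that every center in $z+[-4,4]^2$ is within $\eta$ of $\Lambda_z$.

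Fix rationals $0<\theta<1$ and $0<\eta\le(\theta/2)^{q-1}/20$. Consider the pairs of $\eta$-cells $A,A'$ at distance at most $2$ with

$$
\inf_{A'}\|\cdot\|\ge\sup_A\|\cdot\|+\eta. \tag{6}
$$

By Lemma V.1 and the Borel–Cantelli lemma, almost surely $A$ receives a sample before $A'$ for all but finitely many such pairs.

Let $z$ have the property above, with $\|z\|$ large and $\min_i|z_i|\ge\theta\|z\|$. By symmetry assume $z_1,z_2>0$. Take $w\in\Lambda_z$ within distance $2$ of $z$, and choose an $\eta$-cell $A\subset w+[2\eta,4\eta]^2$.

Once the first sample in $A$ has been processed, some center $\zeta$ lies within distance $1$ of it. This center is within $\eta$ of a point $w'\in\Lambda_z$. The position of $A$ forces $w'-w\in\{0,1\}^2$.

Suppose that $w'\ne w$. Both partial derivatives of the norm at $w$ are at least $(\theta/2)^{q-1}$, so convexity gives $\|w'\|\ge\|w\|+20\eta$. The $\eta$-cell $A'$ containing $\zeta$ satisfies $\inf_{A'}\|\cdot\|\ge\|w'\|-4\eta$, while $\sup_A\|\cdot\|\le\|w\|+8\eta$. So (6) holds, although $A'$ received a sample before $A$. This is impossible for large $\|z\|$. Hence $w'=w$: a center lies within $\eta$ of $w$ as soon as $A$ has received a sample.

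By Lemma III.1, this has happened by time $n$ whenever $\|z\|\le s_n^--10$ and $n$ is large. The squares of side $1+2\eta$ around the first $p_n$ centers then cover $z+[0,1)^2$. The points with $\min_i|z_i|<\theta\|z\|$ account for a fraction at most $C\theta+o(1)$ of $V_n$. Consequently,

$$
(1+2\eta)^2p_n\ge(1-C\theta-o(1))V_n .
$$

Letting $\eta\to0$ and then $\theta\to0$ gives $\liminf_n\phi_n\ge1$. The upper bound is (1). ∎

### Theorem VI.2

Choose $1<\gamma<a-1$, and put

$$
\epsilon_j:=\delta_0\max\{1,j\}^{-\gamma},\qquad S(k):=\sum_{j=0}^k\epsilon_j,
$$

with $\delta_0$ chosen so that $2S(\infty)=\eta$.

The *level* of a site $w\in\mathbb Z^m$ is $\|w\|=\|w\|_1$. Two sites are *neighbors* if their distance is $1$. With the convention $\operatorname{sgn}0=1$, define

$$
A_w:=\prod_i\big(w_i+\operatorname{sgn}(w_i)[2\eta,3\eta]\big),\qquad A'_w:=w+[-2\eta,2\eta]^m .
$$

Let $\mathcal G$ be the event that

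- every center is settled, and
- $A_w$ receives a sample before $A'_{w'}$ whenever $w'$ is a neighbor of $w$ of higher level.

For such a pair, the norms on the two cubes differ by at least $1-5m\eta\ge\eta$. Summing the bounds of Lemmas V.1 and V.2 gives $\Pr(\mathcal G)\ge1-Ce^{-c\kappa}$. We show that $\mathcal G$ implies $\mathcal E$ almost surely.

**Step 1) Induction hypothesis.** We claim that each center $\zeta$ has a site $z$, of level $k$ say, such that for every $i$,

$$
|\zeta_i|\le S(k)\quad\text{if }z_i=0, \tag{7}
$$

$$
-S(k-1)\le\operatorname{sgn}(z_i)(\zeta_i-z_i)\le S(\infty)+S(|z_i|)\quad\text{if }z_i\ne0. \tag{8}
$$

We also claim that all neighbors of $z$ of lower level are occupied when $\zeta$ is created. The bounds (7) and (8) place $\zeta$ within $\eta$ of $z$.

Assume the claims for all centers older than $\zeta$. Since $\zeta$ is settled, each of its coordinates is within $\eta+\delta_0\le2\eta$ of an integer. So $\zeta\in A'_z$ for some site $z$, which must have been vacant. Let $k$ be its level. Then $\|\zeta\|\ge k-1$, and so $\delta(\zeta)\le\epsilon_k\le\epsilon_{|z_i|}$ for all $i$.

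**Step 2) Neighbors of $z$.** Let $w$ be a neighbor of $z$ of lower level. On $\mathcal G$, the cube $A_w$ received a sample before $\zeta$ arrived. Just after the first such sample, some center lay within distance $1$ of it. Let $w'$ be the site of that center.

The position of $A_w$ forces $|w'_i-w_i|\le1$ and $|w'_i|\ge|w_i|$ for all $i$. So $w'$ equals $w$ or is a neighbor of higher level. The event $\mathcal G$ excludes the second possibility, and therefore $w$ is occupied.

No neighbor of $z$ of higher level is occupied. Otherwise the induction hypothesis, applied to its center, would show that $z$ was already occupied.

**Step 3) The bounds.** Suppose that $z_i\ne0$, and by symmetry that $z_i>0$. By Step 2, the site $z-e_i$ holds a center $\zeta'$, where $e_i$ is the $i$th unit vector. The other coordinates of $\zeta$ and $\zeta'$ differ by less than $1$, so $\zeta_i>\zeta'_i+1$. The hypothesis for $\zeta'$, whose level is $k-1$, gives the lower bound in (8).

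Next, $\zeta$ has an $i$-blocker $b$, and the site of $b$ has $i$th coordinate $z_i-1$. By (2) and the hypothesis for $b$,

$$
\zeta_i-z_i\le b_i-(z_i-1)+\epsilon_{z_i}\le S(\infty)+S(z_i-1)+\epsilon_{z_i}.
$$

This is the upper bound in (8).

Now suppose that $z_i=0$. If $|\zeta_i|<\delta(\zeta)$, then (7) holds. Otherwise $\zeta$ has an $i$-blocker $b$, whose site is a neighbor of $z$ with $i$th coordinate $-\operatorname{sgn}\zeta_i$. By Step 2, this site has level at most $k$. The lower bound in (8) gives $|b_i|\ge1-S(k-1)$, and (2) yields

$$
|\zeta_i|\le1+\epsilon_k-|b_i|\le S(k).
$$

This closes the induction.

The argument of Step 2 shows that any site $w$ is occupied once $A_w$ has received a sample. Almost surely this happens for every $w$, so $\mathcal E$ holds.

**Step 4) Positive probability for every $\kappa$.** Take a large integer $R$ and $0<\tau<\delta_0/(R+1)$. With positive probability, the first samples fall within $\tau/4$ of the points $(1+\tau)z$, one for each site with $\|z\|\le R$, in order of level.

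These samples all become centers and satisfy the induction hypothesis. They cover $\{\|\xi\|\le R-m\}$. To continue the induction, we need the first condition of $\mathcal G$ only for later centers, and the second only for $\|w\|>R$. By Lemmas V.1 and V.2, the conditional probability that one of these conditions fails is bounded by the tail of a convergent series. It is less than $1$ for large $R$, so $\Pr(\mathcal E)>0$.

**Step 5) The count on $\mathcal E$.** By Lemma V.1, almost surely the second condition of $\mathcal G$ holds for all but finitely many pairs. On $\mathcal E$, the argument of Step 2 then shows that all but finitely many sites $w$ are occupied as soon as $A_w$ receives a sample.

Each $A_w$ contains an $(\eta/2)$-cell. By Lemma III.1, for large $n$ all but a bounded number of the sites of level at most $s_n^--1$ are occupied at time $n$. Hence $p_n\ge(1-o(1))V_n$. Together with (1) and $V_n=(2r_n)^m/m!$, this completes the proof. ∎
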